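# Worst-Case Limits of Score-Based Cut Selection in Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers select cutting planes by scoring each candidate and taking the best. Turner, Koch, Serrano and Winkler showed that any finite grid of weights can fail for one particular score, and proposed instance-dependent weights, further measures and non-linear scores. We bound what such changes can achieve on a fixed pool of $m$ rational cuts, in exact arithmetic. A score may depend arbitrarily on the cut, the instance and all earlier selections, but not otherwise on the pool.

We give one instance with three variables on which every finite family of deterministic scoring rules has a bad pool: two of its cuts solve the instance, yet each rule needs more than $m/4$ selections to move the dual bound. The constant is independent of the size of the family, although the size of the cut coefficients is not. The result therefore covers weights chosen from a finite set, in every round and with hindsight. For a single rule the worst case is exactly $m$ selections.

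Randomisation helps exponentially. With $n\ge 3$ variables, $m\ge 2^{24}n$, and pools whose bound is attained by two cuts, the optimal worst-case expected number of selections is $\Theta(n\log(m/n))$.

## 1 Introduction

We consider mixed-integer linear programs (MILPs) of the form

$$\min\{\mathbf c^\top\mathbf x \;\mid\; \mathbf A\mathbf x\le\mathbf b,\ \mathbf x\in\mathbb R^n,\ x_j\in\mathbb Z\text{ for } j\in\mathcal J\}.\tag{1}$$

We assume that (1) is feasible and that its linear programming (LP) relaxation is a rational polytope. A *cut* is a vector $\boldsymbol\alpha\in\mathbb Q^{n+1}$ such that all feasible solutions satisfy

$$\sum_{i=1}^n\alpha_ix_i\le\alpha_0 .\tag{2}$$

A *pool* $\mathcal C$ is a finite non-empty set of cuts. For $\mathcal S\subseteq\mathcal C$, the *dual bound* $z(\mathcal S)$ is the value of the LP relaxation after adding $\mathcal S$. We call $\mathcal S$ a *certificate* if $z(\mathcal S)=z(\mathcal C)$. We say that $\mathcal S$ *solves* the instance if every optimal solution of that LP is feasible for (1).

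By LP duality, every pool has a certificate of at most $n$ cuts. The usual way to look for useful cuts is to score the candidates and select greedily. Turner et al. [1] showed that the weights in such a score cannot be tuned reliably by grid search, and trained a neural network to predict them per instance. They also suggested richer scores and different filters. We ask whether any of these can guarantee that a short certificate is found quickly.

Section 2 reviews earlier work and lists our contributions. Section 3 defines scoring rules and relates them to the selector of SCIP. Section 4 gives the lower bounds for deterministic and adaptive rules, and Section 5 gives matching bounds for randomised rules. The proofs are in Appendices A and B.

## 2 Related Work

The weighted sum used by SCIP goes back to [2]. Further measures and filters appear in [3], selection by LP lookahead in [4], and a survey of theoretical questions in [5].

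The closest result to ours is Theorem 3.1 of [1], which follows a theorem on branching in [6]. It concerns the score $\lambda\,\mathtt{isp}+(1-\lambda)\,\mathtt{obp}$, which combines integer support and objective parallelism. For any finite grid it gives instances, with an infinite supply of cuts, on which no grid value terminates. A corollary gives instances on which every $\lambda$ fails. In both cases a single cut solves the instance, so LP lookahead succeeds immediately.

Cheng and Basu [7] show that lookahead can fail as well, producing exponentially larger trees than selection by efficacy. Each of these examples defeats a specified score and is handled well by another. Other work concerns the number of training samples [8, 9] or the complexity of tuning [10], rather than the quality of the best rule.

There are also lower bounds for LPs with restricted access to the constraints. In [11, Proposition 1.1], the number of oracle calls cannot be bounded in terms of the dimension, but the oracle decides which violated inequality to return. In our setting the algorithm decides this. For two-dimensional LPs read in $r$ passes, [13] proves a memory bound of $\Omega(m^{1/2r})$, following [12]. One selection can be carried out in one pass, but a bound of that form cannot force more than logarithmically many selections.

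We make three contributions.

1. We prove a linear lower bound, in three variables, for all members of any finite family of scoring rules at once. This extends the grid failure of [1] to arbitrary measures, with arbitrarily many rounds in place of non-termination.
2. We deduce that every such family can produce exponentially large variable-branching trees when two of the available root cuts solve the instance. This extends the phenomenon in [7] from one score to all scores.
3. We determine the optimal performance of randomised rules, up to a constant factor, on large pools with a two-cut certificate.

Several tools are borrowed. Nested planar configurations are used for lower bounds in [12, 13], and our random pool encodes tree pointer jumping [14]. Lemma A.3 is an analogue of the same-type lemma [15]. The Ramsey step in Lemma A.4 is a standard fact about families of linear orders, see [16]. The parity constraint in Corollary 4.4 is Jeroslow's [17]. Our upper bound adapts Clarkson's reweighting method [18], analysed with $\varepsilon$-nets as in [13].

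## 3 Cut Selection by Scoring

Only the order induced by a score matters, so we work with orders. A *ranking* is a strict total order on $\mathbb Q^{n+1}$. Any score gives a ranking once ties are broken in a fixed way, for example lexicographically.

**Definition 3.1.** A *scoring rule* for a given MILP is a map $R$ from finite sequences of cuts to rankings. On a pool $\mathcal C$, *step* $t$ returns the cut $\boldsymbol\alpha^t\in\mathcal C$ that is highest in the ranking $R(\boldsymbol\alpha^1,\dots,\boldsymbol\alpha^{t-1})$. The rule *finishes* once the returned cuts form a certificate.

We do not assume that $R$ is linear, continuous or computable. It may use the whole instance, including an optimal solution. With a deterministic LP solver, it may also use the current LP and all earlier LP solutions. Efficacy, directed cutoff distance, integer support, objective parallelism, LP lookahead and removed volume are therefore all allowed, in any combination.

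SCIP's selector, as described in [1, Algorithm 1], repeatedly takes the best remaining cut and filters out cuts that are too parallel to it. To model this, we rank last all cuts that are filtered, already added or not violated. A round with a limit of $r$ cuts then takes at most $r$ steps. The experiments in [1] also normalise by the largest efficacy and the largest directed cutoff distance among the candidates. Two more steps find these values, so a round takes at most $r+2$ steps. Our lower bounds count every returned cut as added, which only favours the rule.

The definition excludes selectors that process the candidate list jointly, such as networks with attention between cuts. Some such restriction is necessary, since solving the LP over the entire pool reveals a certificate.

## 4 Limits of Adaptive Cut Selection

For $n\ge3$ define

$$\mathsf P_n:\qquad \min\ -x_n\quad\text{s.t.}\quad -x_n\le x_i\le x_n\ \ (i<n),\qquad 2x_n\le1,\qquad x_n\in\mathbb Z .$$

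The LP relaxation is a pyramid and has value $-\tfrac12$. Its apex, the origin, is the only feasible solution.

**Theorem 4.1.** *Let $\mathcal R$ be any finite family of scoring rules for $\mathsf P_3$, and let $T\ge0$ be an integer. There is a pool of at most $4T+2$ cuts, two of which solve $\mathsf P_3$, on which every rule in $\mathcal R$ still has dual bound $-\tfrac12$ after $T+1$ steps.*

Taking $T=\lfloor(m-2)/4\rfloor$ shows that every rule needs more than $m/4$ steps on a pool of at most $m$ cuts. Any rule that ranks unseen cuts first finishes within $m$ steps, so this is optimal up to a factor of four.

The coefficients in Theorem 4.1 grow very rapidly with $|\mathcal R|$ and $T$. They have moderate size if the pool may grow with the family.

**Theorem 4.2.** *For a family of $q$ rules and $T\ge1$, the conclusion of Theorem 4.1 also holds for a pool of at most $qT+2$ cuts whose coefficients have $O(qT)$ bits. In particular, for $m\ge3$, every single rule needs at least $m$ steps on some pool of at most $m$ cuts, two of which solve $\mathsf P_3$.*

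Because the pool size in Theorem 4.1 does not depend on $|\mathcal R|$, the theorem applies to adaptive weights.

**Corollary 4.3.** *Consider the selector of Section 3 with at most $r$ cuts per round, and any score with a parameter from a finite set $\Lambda$. For every $K$ there is a pool for $\mathsf P_3$ of at most $4(r+2)K+2$ cuts, two of which solve the instance, on which no choice of parameters $\lambda_1,\dots,\lambda_K\in\Lambda$ for the first $K$ rounds moves the dual bound.*

For example, let $\Lambda$ consist of all double-precision weight vectors, and allow 50 rounds of 10 cuts as in [1]. A pool of at most 2402 exact rational cuts then defeats every policy for setting the weights. This holds for any measures, and even if the policy knows the pool.

Two features of these statements cannot be improved for arbitrary measures.

- **The parameter set must be finite.** Take an injection $h:\mathbb Q^{n+1}\to\mathbb Q\cap(0,1)$ and the score $\lambda h+(1-\lambda)(1-h^2)$. Any given cut $\boldsymbol\alpha$ is the unique maximiser for the rational weight $\lambda=2h(\boldsymbol\alpha)/(1+2h(\boldsymbol\alpha))$.
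- **Non-termination cannot be forced for all rules.** The rule that prefers the unseen cut of shortest encoding reaches every rational cut after finitely many steps, even in an infinite pool.

The failure carries over to branch-and-bound. For odd $d$ define

$$\mathsf J_d:\qquad \min\ -x_3\quad\text{s.t.}\quad |x_1|,|x_2|\le x_3,\qquad 2\sum_{i=1}^d\zeta_i=d\,x_3,\qquad x_3,\zeta_1,\dots,\zeta_d\in\{0,1\}.$$

**Corollary 4.4.** *For every finite family of scoring rules for $\mathsf J_d$ and every $T$, there is a pool of at most $4T+2$ cuts, two of which solve $\mathsf J_d$, with the following property. After adding the first $T$ cuts returned by any of the rules, every LP-based branch-and-bound tree that branches on variables and adds no further cuts has at least $2^{(d+1)/2}$ leaves.*

So far the pool is supplied separately from the instance, as in [1]. It can also come from a fixed separator. For a pure integer program with integer data, *row rounding* divides each row by the greatest common divisor of its left-hand side coefficients. If the right-hand side becomes fractional, it rounds it down and returns the resulting Chvátal–Gomory cut.

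Call a rule *geometric* if it is defined for all instances and depends on the instance only through $\mathbf c$, $\mathcal J$ and the LP relaxation as a set of points. SCIP's four measures give geometric rules when the LP solution and the incumbent are the lexicographically smallest optimal ones.

**Corollary 4.5.** *For every finite family of geometric rules and every $T$, there is a pure integer program with three variables and at most $4T+7$ rows with the following property. Two of its row rounding cuts solve it, but on the pool of all these cuts no rule in the family moves the dual bound within $T+1$ steps.*

## 5 Randomised Cut Selection

A *randomised scoring rule* is a probability distribution over scoring rules. The pool may depend on the distribution, but not on the rule that is drawn.

**Theorem 5.1.** *Let $n\ge3$ and $m\ge2^{24}n$. For every randomised scoring rule for $\mathsf P_n$ there is a pool of at most $m$ cuts with $O(\log m)$-bit coefficients, two of which solve $\mathsf P_n$, such that with probability at least $\tfrac12$ the dual bound is unchanged after*

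$$\left\lfloor \frac{n\log_2(m/n)}{288}\right\rfloor$$

*steps.*

This order of growth is attained by a score consisting of one measure and a noise term. The measure $\mathtt{cnt}(\boldsymbol\alpha)$ is the number of earlier rounds whose LP solution violates $\boldsymbol\alpha$. Given an integer $k\ge1$, put

$$\gamma=\frac1{10k},\qquad s=\left\lceil\frac{8(n+1)}{\gamma}\log_2\frac{13}{\gamma}\right\rceil,\qquad \ell=10ks .\tag{3}$$

**Algorithm 1.** Repeat the following *epoch*.

1. For each cut $\boldsymbol\alpha$, draw an independent exponential variable $E_{\boldsymbol\alpha}$ of mean 1, and set
$$\mathtt{score}(\boldsymbol\alpha)=\frac{\ln2}{\ell}\,\mathtt{cnt}(\boldsymbol\alpha)-\ln E_{\boldsymbol\alpha}.$$
2. Keep these scores for $\ell$ rounds. In each round, solve the LP and add the violated cut of highest score. Stop if no cut in the pool is violated.

**Theorem 5.2.** *On any MILP (1) and any pool of $m$ cuts with a certificate of at most $k$ cuts, the expected number of steps until Algorithm 1 finishes is*

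$$O\big(k^3\log(2k)\cdot n\log(2k(1+m/n))\big).$$

For every fixed $k\ge2$, and for $n,m$ as in Theorem 5.1, the optimal worst-case expected number of steps is therefore $\Theta(n\log(m/n))$. The choice $k=n$ is valid for every pool and gives a bound polynomial in $n$ and $\log m$.

## 6 Conclusion

On a worst-case pool, no finite family of deterministic scoring rules improves on adding every cut by more than a factor of four. This remains true with arbitrary measures, and with the best rule chosen in hindsight. A random score based on past violations needs only logarithmically many steps in fixed dimension, and no scoring rule has a better order of growth. These results concern constructed pools in exact arithmetic, and do not conflict with the empirical gains reported in [1].

Three questions remain. The first is the best constant in Theorem 4.1. The second is the optimal dependence on $k$ in Theorem 5.2. The third is whether similar bounds hold when the pool is regenerated from the simplex tableau in each round.

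## Appendix A: Proofs for Section 4

We construct many pairs of cuts, each of which solves $\mathsf P_3$. A hard pool contains one complete pair, together with single cuts from other pairs that cannot replace either member. We then show that four such single cuts per step suffice to outrank the complete pair under all rules at once.

### A.1 The cuts

Let $\Omega_N=\{0,1\}^{2N}$, whose elements we call *words*, and let $e_i=(-1)^{i+1}$. If two words $\sigma\ne\tau$ first differ in position $h$, their *sign* is $\operatorname{sgn}(\sigma,\tau)=e_h$.

Define the quadratic form $Q(\mathbf s)=\sum_{i,j}e_{\min(i,j)}s_is_j$ on $\mathbb R^{2N}$. For a word $\sigma$, let $s_i=\sigma_i10^{-i}$ and put

$$u_\sigma=\sum_is_i,\qquad v_\sigma=Q(\mathbf s),\qquad a_\sigma=2\sum_ie_is_i,\qquad f_\sigma(y_1,y_2)=y_2-v_\sigma-a_\sigma(y_1-u_\sigma).$$

Thus $f_\sigma=0$ is a line through $(u_\sigma,v_\sigma)$. Let $\delta=10^{-4N}/8$.

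**Lemma A.1.** *For all $\sigma\ne\tau$ we have $\operatorname{sgn}(\sigma,\tau)\,f_\tau(u_\sigma,v_\sigma)\ge2\delta$.*

*Proof.* Let $\mathbf s,\mathbf t$ be the vectors belonging to $\sigma,\tau$, and let $\Delta=\mathbf s-\mathbf t$. Expanding $Q(\mathbf t+\Delta)$ gives

$$f_\tau(u_\sigma,v_\sigma)=Q(\mathbf s)-Q(\mathbf t)-2\sum_{i,j}e_it_i\Delta_j=Q(\Delta)+2\sum_{i>j}(e_j-e_i)t_i\Delta_j .$$

Let $h$ be the first position in which the words differ. Then $\Delta_j=0$ for $j<h$, $|\Delta_h|=10^{-h}$, and $|\Delta_j|,|t_j|\le10^{-j}$ for all $j$. Hence

$$|Q(\Delta)-e_h10^{-2h}|\le\Big(\frac{100}{81}-1\Big)10^{-2h}=\frac{209}{891}10^{-2h},$$

$$\Big|2\sum_{i>j}(e_j-e_i)t_i\Delta_j\Big|\le\frac49\sum_{j\ge h}10^{-2j}\le\frac{400}{891}10^{-2h}.$$

Since $609/891<3/4$, we obtain $e_hf_\tau(u_\sigma,v_\sigma)\ge10^{-2h}/4\ge2\delta$. ∎

For $\tau\in\Omega_N$ and $\varepsilon\in\{+1,-1\}$, let $[\tau,\varepsilon]$ denote the inequality

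$$\varepsilon\big(x_2-a_\tau x_1-(v_\tau-a_\tau u_\tau)x_3\big)\ge\delta x_3 .\tag{4}$$

It holds at the origin, so it is a cut. Its coefficients have $O(N)$ bits. The slopes $a_\tau$ are pairwise distinct, so different pairs $(\tau,\varepsilon)$ give different cuts. At a point $x_3(y_1,y_2,1)$ with $x_3>0$, inequality (4) reads $\varepsilon f_\tau(\mathbf y)\ge\delta$.

A pool of such cuts is *centred at* $\sigma$ if it contains both *centre cuts* $[\sigma,\pm1]$, and each of its other cuts $[\tau,\varepsilon]$ has $\operatorname{sgn}(\sigma,\tau)=\varepsilon$.

**Lemma A.2.** *Let $\mathcal C$ be centred at $\sigma$.*

1. *The two centre cuts imply $x_3\le0$, and so solve $\mathsf P_3$.*
2. *If $\mathcal S\subseteq\mathcal C$ omits a centre cut, there is $\mathbf y\in[-1,1]^2$ such that all non-negative multiples of $(y_1,y_2,1)$ satisfy $\mathcal S$. In particular, $z(\mathcal S)=-\tfrac12$ for $\mathsf P_3$.*

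*Proof.* The centre cuts sum to $0\ge2\delta x_3$, which proves the first claim.

For the second, suppose that $[\sigma,-\eta]\notin\mathcal S$, and take $\mathbf y=(u_\sigma,v_\sigma+\eta\delta)$. This point lies in $[-1,1]^2$, because $|u_\sigma|\le1/9$, $|v_\sigma|\le1/81$ and $\delta\le1/8$. We have $\eta f_\sigma(\mathbf y)=\delta$, so $[\sigma,\eta]$ is satisfied. For a non-centre cut $[\tau,\varepsilon]\in\mathcal C$, Lemma A.1 gives $\varepsilon f_\tau(\mathbf y)\ge2\delta-\delta=\delta$. ∎

### A.2 Handling many rankings at once

A *$D$-block* is the image of an injection $\varphi:\Omega_D\to\Omega_N$ that preserves signs. A $(K+D)$-block splits into *parts* $\{\varphi(\pi\rho):\rho\in\Omega_D\}$, one for each prefix $\pi\in\Omega_K$. We use three immediate facts.

- Each part is a $D$-block, since $\pi$ has even length. In particular, a block contains blocks of every smaller parameter.
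- Two words from different parts $\pi,\pi'$ have sign $\operatorname{sgn}(\pi,\pi')$.
- Choosing one word from each part gives a $K$-block.

Two sets are *separated* by a total order if one lies entirely above the other.

**Lemma A.3.** *For any total order on $\Omega_N$, two disjoint $2D$-blocks $A,B$ contain $D$-blocks $A'\subseteq A$ and $B'\subseteq B$ that are separated.*

*Proof.* Split both blocks into parts that are $D$-blocks. Among all these parts, take the one with the lowest maximum. By symmetry we may assume that it lies in $A$, and we call it $A'$. The maxima of the parts of $B$ form a $D$-block $B'$, which lies above $A'$. ∎

**Lemma A.4.** *For all $q\ge1$ and $D\ge0$ there is an integer $F_q(D)$, independent of $N$, with the following property. Let $X$ be an $F_q(D)$-block, let $\varepsilon\in\{\pm1\}$, and let $q$ total orders on $\Omega_N$ be given. Then there are words $\tau,\tau'\in X$ and a $D$-block $X'\subseteq X\setminus\{\tau,\tau'\}$ such that:*

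1. *$\operatorname{sgn}(\rho,\tau)=\operatorname{sgn}(\rho,\tau')=\varepsilon$ for all $\rho\in X'$;*
2. *in each of the orders, $\tau$ or $\tau'$ lies above all of $X'$.*

*Proof.* By Ramsey's theorem there is a $K$ such that every colouring of the pairs from $\{1,\dots,K\}$ with $2^q$ colours has a monochromatic triangle. Put $D'=2^{q\binom K2}D$ and $F_q(D)=K+D'$.

Consider the $K$ words of $\Omega_K$ that contain a single 1, located in a position $h$ with $e_h=\varepsilon$. Any two of them have sign $\varepsilon$. The corresponding parts $X_1,\dots,X_K$ of $X$ are disjoint $D'$-blocks, and words from different ones have sign $\varepsilon$.

Go through all $q\binom K2$ choices of an order and a pair $i<j$. Each time, shrink $X_i$ and $X_j$ by Lemma A.3, and shrink the other blocks arbitrarily so that all parameters are halved. Shrinking preserves earlier separations. We end with $D$-blocks $X_1,\dots,X_K$, any two of which are separated by every order.

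Colour the pair $i<j$ by the set of orders in which $X_i$ lies above $X_j$. Let $i<j<l$ be a monochromatic triangle. In every order, $X_j$ then lies between $X_i$ and $X_l$. Take $X'=X_j$, any $\tau\in X_i$ and any $\tau'\in X_l$. ∎

**Lemma A.5.** *For all $q$ and $T$ there is an $N=N(q,T)$ with the following property. For any $q$ scoring rules there is a centred pool of at most $4T+2$ cuts (4) on which none of them returns a centre cut within $T$ steps.*

*Proof.* Put $D_T=0$, $D_{t-1}=F_q(F_q(D_t))$ and $N=D_0$. We construct $D_t$-blocks $\Omega_N=X_0\supseteq\dots\supseteq X_T$ and sets of cuts $\emptyset=\mathcal S_0\subseteq\dots\subseteq\mathcal S_T$ with $|\mathcal S_t|\le4t$. Writing

$$\mathcal U_t=\mathcal S_t\cup\{[\rho,\pm1]:\rho\in X_t\},$$

we maintain two properties.

- **(a)** Every $[\tau,\varepsilon]\in\mathcal S_t$ has $\tau\notin X_t$ and $\operatorname{sgn}(\rho,\tau)=\varepsilon$ for all $\rho\in X_t$.
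- **(b)** Each rule returns the same first $t$ cuts on all pools $\mathcal C$ with $\mathcal S_t\subseteq\mathcal C\subseteq\mathcal U_t$, and these cuts lie in $\mathcal S_t$.

Both are trivial for $t=0$. Suppose that they hold for $t-1$. By (b), the $q$ rankings used in step $t$ are determined.

Apply Lemma A.4 to $X_{t-1}$ with $\varepsilon=+1$, ordering the words $\rho$ as these rankings order the cuts $[\rho,+1]$. This gives two words $\tau_+,\tau'_+$ and an $F_q(D_t)$-block. Apply the lemma to that block with $\varepsilon=-1$, now using the cuts $[\rho,-1]$. This gives $\tau_-,\tau'_-$ and a $D_t$-block $X_t$. Set

$$\mathcal S_t=\mathcal S_{t-1}\cup\{[\tau_+,+1],\ [\tau'_+,+1],\ [\tau_-,-1],\ [\tau'_-,-1]\}.$$

Property (a) holds by construction, and $\mathcal U_t\subseteq\mathcal U_{t-1}$.

If $\mathcal S_t\subseteq\mathcal C\subseteq\mathcal U_t$, then the first $t-1$ steps on $\mathcal C$ are as before. In each of the $q$ rankings, every cut $[\rho,\pm1]$ with $\rho\in X_t$ lies below one of the four new cuts. Step $t$ therefore returns the highest cut of $\mathcal S_t$, which proves (b).

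Finally, $X_T$ consists of one word $\sigma$. The pool $\mathcal U_T$ is centred at $\sigma$ by (a), and has the required property by (b). ∎

The proof uses only how the rules order the cuts (4). It therefore applies to any instance for which these cuts are valid, and to any fixed positive scaling of them.

### A.3 Proofs of the theorems and corollaries

*Proof of Theorem 4.1.* Take the pool of Lemma A.5 with $q=|\mathcal R|$. After $T+1$ steps, each rule has returned at most one centre cut. Lemma A.2 gives both claims. ∎

*Proof of Theorem 4.2.* Run the $q$ rules one after another for $T$ steps each, starting each from an empty history. This defines a single scoring rule. Put $N=qT$. It suffices to find a centred pool of at most $N+2$ cuts on which this rule returns no centre cut within $N$ steps.

We maintain (a) and (b) with $|\mathcal S_t|\le t$, where $X_t$ is now the set of words with a given prefix $\pi_t$ of length $2t$. Consider the highest cut of $\mathcal U_{t-1}$ in the ranking of step $t$.

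- If it lies in $\mathcal S_{t-1}$, put $\mathcal S_t=\mathcal S_{t-1}$ and $\pi_t=\pi_{t-1}00$.
- Otherwise it is $[\tau,\varepsilon]$ with $\tau\in X_{t-1}$, and we add it to $\mathcal S_{t-1}$ to form $\mathcal S_t$. Let $\pi_t$ be the first $2t$ letters of $\tau$, with letter $2t-1$ flipped if $\varepsilon=+1$ and letter $2t$ flipped if $\varepsilon=-1$.

The choice of $\pi_t$ gives (a). Property (b) holds because $\mathcal U_t\subseteq\mathcal U_{t-1}$ and $\mathcal S_t$ contains the highest cut of $\mathcal U_{t-1}$. The pool $\mathcal U_N$ is as required, and Lemma A.2 applies as before. The last claim of the theorem is the case $q=1$, $T=m-2$. ∎

*Proof of Corollary 4.3.* Each sequence in $\Lambda^K$ defines a scoring rule that carries out the $K$ rounds in at most $(r+2)K$ steps. Apply Theorem 4.1 to these $|\Lambda|^K$ rules. ∎

*Proof of Corollary 4.4.* Since $d$ is odd, the origin is the only feasible solution of $\mathsf J_d$. The cuts (4) are therefore valid, and we take the pool of Lemma A.5. Its centre cuts force $x_3=0$, and hence force all variables to zero.

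None of the rules returns a centre cut within $T$ steps. By Lemma A.2, some point $(y_1,y_2,1)$ with $\mathbf y\in[-1,1]^2$ satisfies the returned cuts. Consider a node at which $x_3$ is not fixed to 0 and at most $(d-1)/2$ of the $\zeta_i$ are fixed. The free $\zeta_i$ can be chosen in $[0,1]$ so that $\sum_i\zeta_i=d/2$. The node thus has LP value $-1$, which is below the optimum $0$, and it cannot be a leaf.

Descend from the root, taking the child $x_3=1$ at a branching on $x_3$ and both children at a branching on some $\zeta_i$. Every resulting path has at least $(d+1)/2$ branchings of the second kind. Hence there are at least $2^{(d+1)/2}$ leaves. ∎

*Proof of Corollary 4.5.* Let $q$ be the size of the family and $N=N(q,T)$. Write each cut (4) as $\mathbf g^\top\mathbf x\le0$, where $\mathbf g$ is an integer vector with coprime entries. Let $M=2+2\max\|\mathbf g\|_1$, with the maximum over all these cuts, and consider

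$$\min\ -x_1-Mx_3\quad\text{s.t.}\quad |x_1|,|x_2|\le x_3,\qquad x_1+Mx_3\le1,\qquad\mathbf x\in\mathbb Z^3 .$$

This program has five rows, and its LP relaxation satisfies $\|\mathbf x\|_\infty\le1/(M-1)$. So the origin is its only feasible solution, and every row $2\mathbf g^\top\mathbf x\le1$ is redundant.

Take the pool of Lemma A.5 for this instance, and append the row $2\mathbf g^\top\mathbf x\le1$ for each of its cuts. The rules do not change, because they are geometric. Row rounding returns nothing from the first five rows, and returns exactly the pool from the others.

The centre cuts solve the instance. If one of them is missing, the ray of Lemma A.2 meets the plane $x_1+Mx_3=1$, so the dual bound remains $-1$. ∎

## Appendix B: Proofs for Section 5

### B.1 The lower bound

Let $N\ge1$ and $L=2N$. Draw an independent uniform bit $b(\pi)$ for each binary string $\pi$ of length less than $L$. A word $\tau$ *obeys $b$ at position $i$* if $\tau_i=b(\tau_1\cdots\tau_{i-1})$. Exactly one word $\sigma$ obeys $b$ everywhere. Define

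$$\mathcal C(b)=\{[\tau,+1]:\tau\text{ obeys $b$ at all even positions}\}\cup\{[\tau,-1]:\tau\text{ obeys $b$ at all odd positions}\}.$$

This pool has $2^{N+1}$ cuts. It is centred at $\sigma$, because a word disobeys $b$ at the first position where it differs from $\sigma$.

**Lemma B.1.** *Any scoring rule returns a centre cut of $\mathcal C(b)$ within $s$ steps with probability at most $2^{5s-N/2}$.*

*Proof.* The *level* of a cut $[\tau,\varepsilon]$ is the first position where $\tau$ differs from $\sigma$, or $L+1$ for a centre cut.

For $0\le h\le L$, let $\mathcal F_h$ be the information consisting of $\sigma_1\cdots\sigma_h$ and all bits $b(\pi)$ for which $\pi$ does not begin with $\sigma_1\cdots\sigma_h$. Put $\mathcal F_{L+1}=\mathcal F_L$. This information increases with $h$, and $\mathcal F_h$ determines all pool cuts of level at most $h$. Given $\mathcal F_h$, the remaining bits are independent and uniform.

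Fix a *pattern*, meaning integers $0=h_0<h_1\le\dots\le h_s=L+1$. In the *truncated run*, step $t$ returns the highest pool cut of level at most $h_t$. Such a cut exists, as the pool has cuts of level 1. By induction, the ranking used in step $t$ is determined by $\mathcal F_{h_{t-1}}$, and the returned cut by $\mathcal F_{h_t}$.

If $h_t>h_{t-1}$, let $A_t$ be the event that this cut has level exactly $h_t$. Otherwise let $A_t$ be the sure event. We claim that

$$\Pr(A_t\mid\mathcal F_{h_{t-1}})\le4\cdot2^{-(h_t-h_{t-1})/2}.\tag{5}$$

Write $h=h_{t-1}$ and $h'=h_t$. The case $h'=h$ is trivial, so assume $h'>h$. For each sign $\varepsilon$, let $[\tau^\varepsilon,\varepsilon]$ be the highest cut of that sign in $\mathcal C(b)$ whose word begins with $\sigma_1\cdots\sigma_h$.

Suppose that $A_t$ occurs and the returned cut has sign $\varepsilon$. Then $[\tau^\varepsilon,\varepsilon]$ has level at least $h'$, since otherwise it would be eligible and would outrank the returned cut. So $\tau^\varepsilon$ obeys $b$ at all positions before $h'$.

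The word $\tau^{+1}$ is determined by $\mathcal F_h$ and the bits $b(\pi)$ with $\pi$ of odd length. Whether it obeys $b$ at an odd position $i>h$ depends on a further independent bit, a different one for each $i$. There are at least $(h'-h-2)/2$ odd positions strictly between $h$ and $h'$. So $\tau^{+1}$ obeys $b$ at all of them with conditional probability at most $2\cdot2^{-(h'-h)/2}$. The same holds for $\tau^{-1}$ with the parities exchanged, and (5) follows.

Now suppose that the actual run returns a centre cut within $s$ steps. Let $h_t$ be the largest level among its first $t$ cuts. For this pattern the truncated run equals the actual run, and all events $A_t$ occur. By (5), for a fixed pattern this has probability at most $4^s2^{-(L+1)/2}$.

The increments of a pattern are $s$ non-negative integers with sum $L+1$. The number of patterns is thus at most the coefficient of $\theta^{L+1}$ in $(1-\theta)^{-s}$, which is at most $\theta^{-(L+1)}(1-\theta)^{-s}$ for any $\theta\in(0,1)$. For $\theta=2^{-1/4}$ this is at most $2^{(L+1)/4}8^s$. A union bound gives $32^s2^{-(L+1)/4}\le2^{5s-N/2}$. ∎

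The next lemma shows that steps which return cuts from another part of a pool give no advantage.

**Lemma B.2.** *Fix a scoring rule $R$, a finite set of cuts $\mathcal O$ and a number $T$. There is a scoring rule $R'$ with the following property for every pool $\mathcal C$ disjoint from $\mathcal O$. The cuts of $\mathcal C$ that $R$ returns in its first $T$ steps on $\mathcal O\cup\mathcal C$, listed in order and with repetitions, form an initial segment of the run of $R'$ on $\mathcal C$.*

*Proof.* If $\mathcal O$ is empty, take $R'=R$. Otherwise $R'$ keeps a simulated history of $R$, which is initially empty.

Let $\succ_1,\succ_2,\dots$ be the rankings that $R$ would use in the rest of its $T$ steps if all of them were answered from $\mathcal O$ alone. Let $\mathbf o_1,\mathbf o_2,\dots$ be those answers. For a cut $\boldsymbol\alpha$, let $i(\boldsymbol\alpha)$ be the first $i$ with $\boldsymbol\alpha\succ_i\mathbf o_i$, or $\infty$ if there is none. The rule $R'$ prefers smaller values of $i(\boldsymbol\alpha)$. It orders cuts with the same finite value $i$ by $\succ_i$, and the remaining cuts arbitrarily.

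Suppose that $R'$ receives $\boldsymbol\alpha$. If $i=i(\boldsymbol\alpha)$ is finite, the run of $R$ on $\mathcal O\cup\mathcal C$ continues with $\mathbf o_1,\dots,\mathbf o_{i-1},\boldsymbol\alpha$, and $R'$ appends these cuts to the simulated history. If $i(\boldsymbol\alpha)=\infty$, then $R$ returns no further cut of $\mathcal C$ within $T$ steps, and $R'$ may continue arbitrarily. ∎

*Proof of Theorem 5.1.* Put

$$p=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad N=\lfloor\log_2(m/n)\rfloor,\qquad s=\Big\lfloor\frac N{12}\Big\rfloor,\qquad T=\Big\lfloor\frac{ps}4\Big\rfloor .$$

Then $N\ge24$, $p\ge n/4$ and $s\ge\log_2(m/n)/18$. Hence $T\ge\lfloor n\log_2(m/n)/288\rfloor$.

Let $\mathcal C_1,\dots,\mathcal C_p$ be independent copies of $\mathcal C(b)$, where $\mathcal C_j$ is written in the variables $(x_{2j-1},x_{2j},x_n)$. Let $\mathcal C^\circ$ be their union with all centre cuts removed. Draw $J$ uniformly from $\{1,\dots,p\}$, independently of the copies, and let $\mathcal C=\mathcal C^\circ\cup\mathcal C_J$.

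This pool has at most $p2^{N+1}\le m$ cuts, with $O(\log m)$-bit coefficients. Its two centre cuts solve $\mathsf P_n$. Applying Lemma A.2 to each copy shows that $z(\mathcal C^\circ)=-\tfrac12$.

Fix a deterministic rule. Let $T_j$ count those of its first $T$ steps on $\mathcal C^\circ$ that return a cut of $\mathcal C_j$. This run is independent of $J$, so $\mathbb E[T_J]=T/p$. Markov's inequality gives $\Pr(T_J\ge s)\le\tfrac14$.

The runs on $\mathcal C$ and $\mathcal C^\circ$ agree until a centre cut is returned. Suppose that this happens within $T$ steps and that $T_J<s$. Then the centre cut is among the first $s$ cuts of $\mathcal C_J$ returned in those steps. Condition on $J$ and on $\mathcal O=\mathcal C\setminus\mathcal C_J$, which leaves the distribution of the copy $\mathcal C_J$ unchanged. By Lemmas B.2 and B.1, the last event has probability at most

$$2^{5s-N/2}\le2^{-N/12}\le\tfrac14 .$$

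So every deterministic rule, with probability at least $\tfrac12$ over $\mathcal C$, returns only cuts of $\mathcal C^\circ$ in its first $T$ steps. The same holds after averaging over a randomised rule. Some fixed pool therefore achieves probability at least $\tfrac12$ over the choices of that rule. ∎

### B.2 The upper bound

We use the following form of the $\varepsilon$-net theorem [19, Theorem 2.1]. Consider a family of subsets of a finite set with VC dimension at most $v$, a probability distribution on that set, and $\gamma,\eta\in(0,1)$. Draw an independent sample of size at least

$$\max\Big\{\frac4\gamma\log_2\frac2\eta,\ \frac{8v}\gamma\log_2\frac{13}\gamma\Big\}.$$

With probability at least $1-\eta$, the sample meets every member of the family whose probability exceeds $\gamma$.

We apply this to the sets $V(\mathbf x)$ of pool cuts violated by a point $\mathbf x$. These are intersections of $\mathcal C$ with open halfspaces of $\mathbb R^{n+1}$ whose boundary contains the origin, so their VC dimension is at most $n+1$.

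*Proof of Theorem 5.2.* Let $\gamma,s,\ell$ be as in (3), and let $\mathcal G$ be a certificate with $|\mathcal G|\le k$. Define

$$w(\boldsymbol\alpha)=2^{\mathtt{cnt}(\boldsymbol\alpha)/\ell},\qquad W=\sum_{\boldsymbol\alpha\in\mathcal C}w(\boldsymbol\alpha),\qquad \kappa=\frac{\gamma s}k,\qquad Z=W+\kappa\sum_{\mathbf g\in\mathcal G}w(\mathbf g).$$

We evaluate these quantities between epochs, and freeze the counts once the rule has finished. We first show that one epoch increases $Z$ by at most $4\gamma Z$ in conditional expectation.

Within an epoch, the cuts are ranked by increasing $E_{\boldsymbol\alpha}/w(\boldsymbol\alpha)$. These values are distributed as the first arrival times of independent Poisson processes with rates $w(\boldsymbol\alpha)$. We may therefore generate the ranking as the order of first appearance in a sequence of independent samples from the distribution $w/W$.

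Let $Y$ be the set of cuts among the first $s$ samples. Its members outrank all other cuts in the pool. Whenever a cut of $Y$ is violated, some cut of $Y$ is added and is never violated again. This happens in at most $s=\gamma\ell$ rounds of the epoch.

If $\boldsymbol\alpha$ is violated in $\nu$ rounds of the epoch, its weight increases by at most $w(\boldsymbol\alpha)\nu/\ell$, because $2^x\le1+x$ on $[0,1]$. With probability at least $1-\gamma$, the set $Y$ meets every $V(\mathbf x)$ of weight greater than $\gamma W$. In that case the violated cuts have weight at most $\gamma W$ in all but $\gamma\ell$ rounds, so $W$ increases by at most $2\gamma W$. In any case it increases by at most $W$. Hence

$$\mathbb E[\Delta W]\le3\gamma W .\tag{6}$$

Now let $\mathbf g\in\mathcal G$. Its weight increases by at most $\gamma w(\mathbf g)$ if $\mathbf g\in Y$, and by at most $w(\mathbf g)$ otherwise. Since $\Pr(\mathbf g\notin Y)\le\exp(-sw(\mathbf g)/W)$ and $x\exp(-x)\le1$, we get

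$$\mathbb E[\Delta w(\mathbf g)]\le\gamma w(\mathbf g)+W/s .\tag{7}$$

As $\kappa k/s=\gamma$, inequalities (6) and (7) give $\mathbb E[\Delta Z]\le4\gamma Z$.

Suppose that the rule has not finished after $j$ epochs. Each of the $j\ell$ LP solutions then has value below $z(\mathcal G)$, and so violates a cut of $\mathcal G$. Some $\mathbf g\in\mathcal G$ has $\mathtt{cnt}(\mathbf g)\ge j\ell/k$, which gives $Z\ge\kappa2^{j/k}$.

Initially $Z\le m+\kappa k$, and (3) gives $\kappa\ge n/k$. By Markov's inequality, the probability of not having finished after $j$ epochs is at most

$$\Big(\frac m\kappa+k\Big)(1+4\gamma)^j\,2^{-j/k}\le k\Big(1+\frac mn\Big)\exp\Big(-\frac j{4k}\Big).$$

Summing the minimum of this bound and 1 over $j$ shows that the expected number of epochs is $O(k\log(2k(1+m/n)))$. Each epoch has at most $\ell=O(k^2n\log(2k))$ steps, which proves the theorem. ∎
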